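# ESD Revisited: A Support-Free Proof that Expected Squared Difference Characterizes Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected Squared Difference (ESD) is a calibration loss that compares cumulative accuracy with cumulative confidence at a random threshold. Its justification is a theorem of Yoon et al. (2023): the loss vanishes exactly when the model is perfectly calibrated. However, the threshold is drawn from the model's own confidence distribution, so the original proof has to examine the support of that distribution and then cross the gaps in it. We replace this analysis with one inequality, obtained by expanding a square. The resulting proof (1) uses no support, density, approximating sequence or case distinction, (2) covers every confidence distribution, and (3) bounds the Kolmogorov–Smirnov calibration error in terms of ESD. We also give short proofs that the ESD estimator is unbiased and consistent.

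## 1 Introduction

A classifier is calibrated when its reported confidence equals its conditional probability of being correct. Modern neural networks often lack this property (Guo et al., 2017), and one remedy is to add a calibration loss to the training objective. Such a loss should vanish on calibrated models and on no others.

Yoon et al. (2023) introduced the ESD loss, and their main result (Theorem 1) is that it meets this requirement. Let $D(\alpha)$ be cumulative accuracy minus cumulative confidence up to level $\alpha$. Calibration means that $D$ vanishes at *every* level. A zero loss says only that $D$ vanishes at *almost every level the model outputs*. The content of the theorem is the passage from the second statement to the first.

We make this passage by expanding $D(\alpha)^2$ over two independent samples and asking which has the larger confidence. Our contributions are the following:

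- We prove the theorem, with no assumption on the distribution, from the inequality $D(\alpha)^2\le 2\,\mathbb E|D(Z)|$, where $Z$ is the confidence. No result of Yoon et al. is used.
- The same inequality shows that a small ESD forces a small cumulative error at every level.
- We replace the five lemmas behind the unbiasedness and consistency of the estimator by one algebraic identity, which also gives a mean squared error of at most $9/N$ on $N$ samples.

## 2 Related Work

**Cumulative measures** of calibration include the Kolmogorov–Smirnov error (Gupta et al., 2021; Arrieta-Ibarra et al., 2022), which takes the supremum of $|D|$ and so does not face the difficulty above. Squared cumulative residuals averaged over the law of the conditioning variable predate ESD. They appear in model checking (Stute, 1997), conditional moment estimation (Domínguez & Lobato, 2004) and variable screening (Zhou et al., 2020). Recently, Delong & Wüthrich (2026) showed that a closely related statistic, ABC², characterizes calibration. They assume a globally unbiased predictor with a continuous, strictly increasing distribution function.

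The step **from almost every threshold to every threshold** also arises for measures of dependence. Chatterjee (2021) separates atoms from other points and approximates the latter by good thresholds. Grünewald & Huang (2026) start from a nonzero discrepancy and build a set of positive probability on which it stays large. These arguments, like that of Yoon et al., work locally around a threshold.

The identity we use instead is classical. It is **integration by parts** for Stieltjes integrals with jumps, and its proof by cutting a square along the diagonal is also standard (Hewitt, 1960; Billingsley, 1995, Section 18). We derive it in full. Our contribution is the observation that it settles the theorem, because the jump term has the right sign. We do not know of an earlier proof along these lines. Our treatment of the estimator is the usual argument for U-statistics (Hoeffding, 1948).

## 3 Problem Setup

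### 3.1 Calibration and the ESD Metric

Let $Z\in[0,1]$ be the confidence assigned to a class, and let $Y\in\{0,1\}$ indicate whether that class is the true label. These are the $Z_k$ and $Y_k$ of Yoon et al. Their joint law is arbitrary, so the class may be either a fixed one or the predicted one. The model is *perfectly calibrated* if

$$
\mathbb P(Y=1\mid Z)=Z\quad\text{almost surely}. \tag{1}
$$

Write $I(\cdot)$ for the indicator function, and define

$$
D(\alpha)=\mathbb E\big[(Y-Z)\,I(Z\le\alpha)\big],\qquad \alpha\in[0,1].
$$

The function $D$ is bounded. It is measurable, being a difference of two nondecreasing functions. With $(Z',Y')$ an independent copy of $(Z,Y)$, the Expected Squared Difference is

$$
\mathrm{ESD}=\mathbb E_{Z'}\Big[\big(\mathbb E_{Z,Y}[(Y-Z)\,I(Z\le Z')]\big)^2\Big]=\mathbb E\big[D(Z)^2\big]. \tag{2}
$$

We use two textbook facts (Billingsley, 1995). One is Fubini's theorem for bounded functions of independent variables. The other is that a distribution function determines its measure: two finite Borel measures on $[0,1]$ that agree on every interval $[0,\alpha]$ are equal.

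### 3.2 The Support Argument Needs Case Analysis

Yoon et al. first assert that if $D(Z)=0$ almost surely, then $D$ vanishes on the whole support of $Z$. A separate lemma, written with densities, then moves each remaining threshold to the nearest support point on its left.

Since $D$ can jump, the first assertion needs an argument of its own, and the completed proof has three cases. An atom cannot lie in a null set. At any other support point, $D$ is continuous and the point is a limit of zeros of $D$. Outside the support, one moves left to a support point or finds that there is no mass to the left. The proof below needs none of these steps.

## 4 A Support-Free Proof

**Theorem 1** (Yoon et al., 2023). *$\mathrm{ESD}=0$ if and only if the model is perfectly calibrated.*

*Proof.* By the definition of conditional probability, Eq. (1) says that the measures $B\mapsto\mathbb E[Y\,I(Z\in B)]$ and $B\mapsto\mathbb E[Z\,I(Z\in B)]$ coincide. Their distribution functions differ by $D$, so perfect calibration is equivalent to $D\equiv0$.

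If $D\equiv0$, then $\mathrm{ESD}=0$ by Eq. (2). If $\mathrm{ESD}=0$, then $D(Z)=0$ almost surely, and the lemma below gives $D\equiv0$. ∎

**Lemma 1.1.** *For every $\alpha\in[0,1]$, we have $D(\alpha)^2\le 2\,\mathbb E|D(Z)|$.*

*Proof.* Let $W=(Y-Z)\,I(Z\le\alpha)$ and $W'=(Y'-Z')\,I(Z'\le\alpha)$. They are independent and have mean $D(\alpha)$. Multiply

$$
1+I(Z=Z')=I(Z'\le Z)+I(Z\le Z') \tag{3}
$$

by $WW'$ and take expectations. By the symmetry between the two samples,

$$
D(\alpha)^2+\sum_t\big(\mathbb E[W\,I(Z=t)]\big)^2
=2\,\mathbb E\big[WW'\,I(Z'\le Z)\big]
=2\,\mathbb E\big[W\,D(Z)\big]. \tag{4}
$$

The sum runs over the countably many atoms $t$ of $Z$, since independent copies tie elsewhere with probability zero. For the last equality, note that $W'=Y'-Z'$ whenever $W\ne0$ and $Z'\le Z$, and integrate out $(Z',Y')$. The sum is nonnegative and $|W|\le1$, so the claim follows. ∎

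This completes the proof of Theorem 1. Appendix A shows the finite version of Eq. (4) and explains why Eq. (3) is the essential step.

The lemma also makes the theorem quantitative. Let $\mathrm{KS}=\sup_\alpha|D(\alpha)|$ be the Kolmogorov–Smirnov calibration error. Since $(\mathbb E|D(Z)|)^2\le\mathrm{ESD}$, we obtain

$$
\tfrac14\,\mathrm{KS}^4\le\mathrm{ESD}\le\mathrm{KS}^2 .
$$

### 4.1 The Estimator of ESD

Let $(Z_i,Y_i)_{i=1}^N$, with $N\ge3$, be independent copies of $(Z,Y)$. Put $g_{ij}=(Y_j-Z_j)\,I(Z_j\le Z_i)$. The estimator of Yoon et al. is

$$
\widehat{\mathrm{ESD}}=\frac1N\sum_{i=1}^N\Big[\bar g_i^{\,2}-\frac{S_i^2}{N-1}\Big],
$$

where

$$
\bar g_i=\frac1{N-1}\sum_{j\ne i}g_{ij},\qquad
S_i^2=\frac1{N-2}\sum_{j\ne i}(g_{ij}-\bar g_i)^2 .
$$

The correction term removes exactly the diagonal terms of the square $\bar g_i^{\,2}$, leaving an average over triples of distinct samples. Unbiasedness and consistency follow directly from this form (Appendix B).

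## 5 Conclusions

We proved that ESD characterizes perfect calibration by expanding one square. Ties contribute a nonnegative term that can be dropped, so discrete, continuous, singular and mixed confidence distributions are all handled by the same calculation. The calculation also shows that a small ESD controls the cumulative calibration error at every threshold.

## References

- I. Arrieta-Ibarra, P. Gujral, J. Tannen, M. Tygert, and C. Xu. Metrics of calibration for probabilistic predictions. arXiv:2205.09680, 2022.
- P. Billingsley. *Probability and Measure*, 3rd edition. Wiley, 1995.
- S. Chatterjee. A new coefficient of correlation. *Journal of the American Statistical Association*, 116, 2021.
- Ł. Delong and M. Wüthrich. Measures of predictive accuracy, miscalibration and discrimination. arXiv:2605.12679, 2026.
- M. A. Domínguez and I. N. Lobato. Consistent estimation of models defined by conditional moment restrictions. *Econometrica*, 72, 2004.
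- S. Grünewald and L. Huang. Bergsma–Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws. arXiv:2608.30331, 2026.
- C. Guo, G. Pleiss, Y. Sun, and K. Q. Weinberger. On calibration of modern neural networks. In *ICML*, 2017.
- K. Gupta, A. Rahimi, T. Ajanthan, T. Mensink, C. Sminchisescu, and R. Hartley. Calibration of neural networks using splines. In *ICLR*, 2021.
- E. Hewitt. Integration by parts for Stieltjes integrals. *American Mathematical Monthly*, 67, 1960.
- W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.
- W. Stute. Nonparametric model checks for regression. *Annals of Statistics*, 25, 1997.
- H. S. Yoon, J. T. J. Tee, E. Yoon, S. Yoon, G. Kim, Y. Li, and C. D. Yoo. ESD: Expected squared difference as a tuning-free trainable calibration measure. In *ICLR*, 2023. arXiv:2303.02472.
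- T. Zhou, L. Zhu, C. Xu, and R. Li. Model-free forward screening via cumulative divergence. *Journal of the American Statistical Association*, 115, 2020.

## Appendix A: Intuition for the Identity

Suppose that $Z$ takes only the values $t_1<\dots<t_m$ in $[0,\alpha]$, and let $r_i=\mathbb E[(Y-Z)\,I(Z=t_i)]$. Then Eq. (4) reads

$$
\Big(\sum_i r_i\Big)^2+\sum_i r_i^2=2\sum_i r_i\,(r_1+\dots+r_i).
$$

In the symmetric array $(r_ir_j)$, the whole square plus its diagonal equals twice the lower triangle. Row $i$ of that triangle sums to $r_iD(t_i)$. Thus the right side involves $D$ only at confidences that the model outputs.

Eq. (3) expresses that any two confidences are comparable, and the theorem can fail without this property. Take the confidence vector $\boldsymbol Z=(U,1-U)$, with $U$ uniform on $[0,1]$, and the constant label $\boldsymbol Y=(1,0)$. Using the coordinatewise order, set

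$$
\boldsymbol D(\boldsymbol a)=\mathbb E\big[(\boldsymbol Y-\boldsymbol Z)\,I(\boldsymbol Z\le\boldsymbol a)\big].
$$

For $\boldsymbol a=(u,1-u)$, the event $\{\boldsymbol Z\le\boldsymbol a\}$ equals $\{U=u\}$, which is null. Hence $\boldsymbol D(\boldsymbol Z)=0$, although the model is not calibrated. Fubini's theorem and the uniqueness of a measure with a given distribution function both remain true in two dimensions. The difficulty of Theorem 1 therefore does not lie in the two facts we cite.

## Appendix B: Proof of Unbiasedness and Consistency

Both properties are due to Yoon et al. (2023, Theorems 2 and 3). Let $T$ be the set of ordered triples of distinct indices in $\{1,\dots,N\}$. For $\tau=(i,j,l)\in T$, write $h_\tau=g_{ij}\,g_{il}$.

**Theorem 2.** *The estimator is unbiased: $\mathbb E[\widehat{\mathrm{ESD}}]=\mathrm{ESD}$.*

*Proof.* Let $\tau=(i,j,l)\in T$. Given $Z_i$, the variables $g_{ij}$ and $g_{il}$ are independent, each with mean $D(Z_i)$. Thus $\mathbb E[h_\tau]=\mathbb E[D(Z_i)^2]=\mathrm{ESD}$. By Lemma 2.1 below, $\widehat{\mathrm{ESD}}$ is the average of the $h_\tau$. ∎

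**Lemma 2.1.** *$\widehat{\mathrm{ESD}}=\frac1{|T|}\sum_{\tau\in T}h_\tau$.*

*Proof.* Fix $i$, and put $m=N-1$, $s=\sum_{j\ne i}g_{ij}$ and $q=\sum_{j\ne i}g_{ij}^2$. Then

$$
\bar g_i^{\,2}-\frac{S_i^2}{m}
=\frac{s^2}{m^2}-\frac{q-s^2/m}{m(m-1)}
=\frac{s^2-q}{m(m-1)}
=\frac1{m(m-1)}\sum_{j,l:\,(i,j,l)\in T}g_{ij}\,g_{il}.
$$

Average over $i$ and use $|T|=Nm(m-1)$. ∎

**Theorem 3.** *We have $\mathbb E\big[(\widehat{\mathrm{ESD}}-\mathrm{ESD})^2\big]\le 9/N$. In particular, $\widehat{\mathrm{ESD}}\to\mathrm{ESD}$ in probability as $N\to\infty$.*

*Proof.* By Theorem 2 and Lemma 2.1, the left side is the average of $\mathrm{Cov}(h_\tau,h_\sigma)$ over $\tau,\sigma\in T$. This covariance is zero when the triples share no index. It is always at most $1$, because $|h_\tau|\le1$.

For independent uniform $\tau,\sigma\in T$, each of the nine pairs of positions holds equal indices with probability $1/N$. So the triples share an index with probability at most $9/N$, which proves the bound. Chebyshev's inequality gives the convergence. ∎
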